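\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo}
\usepackage{hyperref}

\begin{document}

\centerline{\Large \bf A short proof of the Gaussian limit}
\centerline{\Large \bf for the $\alpha$-transformed Dirichlet likelihood}
\vskip 0.3truein
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A composition records the shares of a whole taken by each of $D$ parts. One way to model such data is to raise the shares to a power $\alpha$, renormalise, and fit a Dirichlet distribution. Pantazis, Tsagris and Wood \cite{ptw} showed that, when $\alpha\to0$ and the Dirichlet parameters grow suitably, the log-likelihood has a Gaussian limit, and they gave an expansion with remainder $O(\alpha^2)$. Their proof expands several divergent quantities and then cancels the divergent terms. We give a shorter proof in which no such terms arise. An exact identity reduces the problem to a single univariate log-gamma density, whose expansion is found by integrating its logarithmic derivative from the mode. The argument also shows that the remainder is locally uniform, and it corrects one sign in the term of order $\alpha$.
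\end{abstract}

\noindent\textit{Key Words}: compositional data; Dirichlet distribution; log-gamma distribution; power transformation.

\section{Introduction}

A composition with $D\ge2$ parts, none of them zero, is a point of the open simplex
\[
\Big\{{\bf x}\in\mathbb{R}^D:\ x_1,\ldots,x_D>0,\ \ \sum_{j=1}^D x_j=1\Big\},
\]
which has dimension $d=D-1$. Such data may be analysed as they stand or, following Aitchison \cite{ait}, through their log-ratios. The $\alpha$-transformation of Tsagris et al.\ \cite{tpw} connects these two options, which correspond to $\alpha=1$ and $\alpha\to0$ respectively.
\medskip

Pantazis et al.\ \cite{ptw} combined this transformation with a Dirichlet model, and observed that small estimates of $\alpha$ tend to come with large estimates of the Dirichlet parameters. Their main result, Proposition 1 of \cite{ptw}, accounts for this by expanding the log-likelihood about a Gaussian limit. Its proof, the only one we know of, rests on two lemmas. One expands the Dirichlet normalising constant, and the other expands $\log\sum_j x_j^\alpha$ to third order in terms of sample cumulants. Along the way, terms of orders $\alpha^{-2}\log|\alpha|$, $\alpha^{-2}$, $\alpha^{-1}\log|\alpha|$, $\alpha^{-1}$ and $\log|\alpha|$ must be tracked until they cancel. Our purpose is to replace these calculations by one exact identity and one short univariate estimate.
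\medskip

The ingredients are classical. The model is a case of a distribution built from independent generalised gamma variables, studied by Monti et al.\ \cite{monti} and Graf \cite{graf}; Chow \cite{chow} traces it to Craiu and Craiu. The near-normality of the logarithm of a gamma variable with large shape was studied by Bartlett and Kendall \cite{bk}. The idea closest to ours is due to Prentice \cite{prentice}, who wrote the shape as an inverse square, so that the normal law becomes an interior point of the log-gamma family. Anchoring a density at the point where Stirling's formula applies directly is familiar from Laplace's method, and from Loader's \cite{loader} treatment of binomial and Poisson probabilities. Related approximations to the Dirichlet distribution are given by Aitchison and Shen \cite{as} and by Ouimet \cite{ouimet}, who expands the untransformed density about a fixed mean. What we add is the way these ideas are combined. The only result we quote in the proof is Stirling's formula.
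\medskip

Section 2 recalls the model. Section 3 states the expansion and explains the corrected sign, which is checked independently in Section 4. The proof occupies Section 5, and Section 6 concludes.

\section{Review of the $\alpha$-transformed Dirichlet model}

Let ${\bf x}_1,\ldots,{\bf x}_n$ be points of the open simplex. For $\alpha\neq0$, the $\alpha$-transformation sends ${\bf x}_i$ to the composition ${\bf u}_i$ with components
\[
u_{ij}=\frac{x_{ij}^\alpha}{\sum_{k=1}^D x_{ik}^\alpha},\qquad j=1,\ldots,D.
\]
The model takes the ${\bf u}_i$ to be independent $\textrm{Dirichlet}(b_1,\ldots,b_D)$ vectors. Including the Jacobian $|\alpha|^d\prod_j(u_{ij}/x_{ij})$, and writing $b_+=\sum_j b_j$, the log-likelihood is
\begin{equation}\label{lik}
\ell=\sum_{i=1}^n\ell_i,\qquad
\ell_i=\log\left\{|\alpha|^d\,\frac{\Gamma(b_+)}{\prod_{j=1}^D\Gamma(b_j)}\prod_{j=1}^D u_{ij}^{b_j}\right\}-\sum_{j=1}^D y_{ij},
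\end{equation}
where $y_{ij}=\log x_{ij}$. This is the function in equation (6) of \cite{ptw}; all our references to that paper are to its arXiv version.
\medskip

Put $\bar y_{i+}=D^{-1}\sum_j y_{ij}$ and $\bar y_{++}=n^{-1}\sum_i\bar y_{i+}$. The centred log-ratios of ${\bf x}_i$, and the third sample cumulant of $y_{i1},\ldots,y_{iD}$, are
\[
w_{ij}=y_{ij}-\bar y_{i+}\qquad\textrm{and}\qquad \hat\kappa_{3,i}=D^{-1}\sum_{j=1}^D w_{ij}^3 .
\]
Observe that $\sum_j w_{ij}=0$ for every $i$.

\section{The Gaussian limit as $\alpha\to0$}

The following is Proposition 1 of \cite{ptw}, with one sign corrected and with uniformity added.
\vskip 0.2truein

\noindent{\bf Proposition 1}. \textit{Let $b>0$, let $c_1,\ldots,c_D$ be real numbers with $\sum_j c_j=0$, and write $\ell(\alpha,b,{\bf c})$ for the log-likelihood (\ref{lik}) with}
\[
b_j=\frac{b}{\alpha^2}(1+\alpha c_j),\qquad j=1,\ldots,D.
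\]
\textit{As $\alpha\to0$ from either side,}
\begin{align}
\ell(\alpha,b,{\bf c})&=\frac{nd}{2}\log\left(\frac{b}{2\pi}\right)-\frac b2\sum_{i=1}^n\sum_{j=1}^D(y_{ij}-\bar y_{i+}-c_j)^2\nonumber\\
&\hskip 1truein+n\mathcal C_0+\alpha\sum_{i=1}^n\mathcal C_{1,i}+O(\alpha^2),\label{main}
\end{align}
\textit{where}
\begin{equation}\label{const}
\mathcal C_0=-\frac12\log D-D\bar y_{++},\qquad
\mathcal C_{1,i}=-\frac b6\Big(D\hat\kappa_{3,i}-\sum_{j=1}^D c_j^3\Big).
\end{equation}
\textit{For fixed $n$ and $D$, the remainder is uniform when $b$, $1/b$, the $c_j$ and the $w_{ij}$ are bounded.}
\vskip 0.2truein

\noindent The proof is deferred to Section 5. Two remarks about $\mathcal C_{1,i}$ come first.
\vskip 0.2truein

\noindent\textit{Remark 1}. In equation (11) of \cite{ptw}, the bracket in $\mathcal C_{1,i}$ reads $D\hat\kappa_{3,i}+\sum_jc_j^3$. The two versions agree when $\sum_jc_j^3=0$, which always holds for $D=2$. Otherwise they differ at order $\alpha$, so the version with the plus sign is false. There is a slip in equation (24) of \cite{ptw}, where the cubic term of $b\alpha^{-2}\log(1+\alpha c_j)$ appears as $\alpha bc_j^3/6$ rather than $\alpha bc_j^3/3$. Redoing the calculation from that point gives (\ref{const}). The Gaussian limit and the leading terms of the estimators in \cite{ptw} are unaffected.
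\vskip 0.2truein

\noindent\textit{Remark 2}. The coefficient $\mathcal C_{1,i}$ is the score for $\alpha$ at $\alpha=0$, so one expects it to have mean zero in the limiting model. In that model the $w_{ij}$ are normal with means $c_j$ and common variance $\sigma^2=d/(bD)$. Hence $D\hat\kappa_{3,i}$ has mean $\sum_j(c_j^3+3\sigma^2c_j)=\sum_jc_j^3$, in agreement with (\ref{const}).

\section{A numerical check}

The sign can be confirmed without using Proposition 1 or Stirling's formula. Take $n=1$, $D=3$, ${\bf x}_1=(1/3,1/3,1/3)^\top$, $b=1$, ${\bf c}=(2,-1,-1)^\top$ and $\alpha=1/N$, where $N\ge2$ is an integer. Let $\delta_N=\ell(1/N,1,{\bf c})-\ell(1/N,1,{\bf 0})$. From (\ref{lik}) and $\Gamma(z+1)=z\Gamma(z)$,
\[
\delta_N=\log\frac{\Gamma(N^2)^3}{\Gamma(N^2+2N)\,\Gamma(N^2-N)^2}
=2\sum_{k=1}^N\log\Big(1-\frac{k}{N^2}\Big)-\sum_{k=0}^{2N-1}\log\Big(1+\frac{k}{N^2}\Big).
\]
Now use $\log(1+z)=z-z^2/2+O(|z|^3)$. The linear terms add up to exactly $-3$, the quadratic terms to $-1/(3N)+4/(3N)+O(N^{-2})$, and the remainders to $O(N^{-2})$. Thus
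\[
\delta_N=-3+N^{-1}+O(N^{-2}),
\]
as (\ref{main}) and (\ref{const}) predict, whereas the opposite sign would give $-3-N^{-1}$. For example, $\delta_{10}=-2.928$ to three decimal places, and the two predictions are $-2.9$ and $-3.1$.

\section{Proofs}

For $b>0$ and real scalars $c$ and $w$, with $1+\alpha c>0$, define
\begin{equation}\label{h}
h_{b,c}(w)=\log\frac{|\alpha|\,t^ae^{-t}}{\Gamma(a)},\qquad\textrm{where}\quad
a=\frac{b}{\alpha^2}(1+\alpha c),\quad t=\frac{b}{\alpha^2}e^{\alpha w}.
\end{equation}
This is the log-density of $w$ when $t$ is a gamma variable with shape $a$ and unit scale. Its expansion is given in Lemma 1 below.
\vskip 0.2truein

\noindent{\bf Proof of Proposition 1}. Fix $i$, and put $t_j=b\alpha^{-2}e^{\alpha w_{ij}}$ and $t_+=\sum_jt_j$. The $t_j$ are proportional to the $x_{ij}^\alpha$, so $u_{ij}=t_j/t_+$. The expression in braces in (\ref{lik}) therefore equals
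\[
\prod_{j=1}^D\frac{|\alpha|\,t_j^{b_j}e^{-t_j}}{\Gamma(b_j)}\Bigg/\frac{|\alpha|\,t_+^{b_+}e^{-t_+}}{\Gamma(b_+)} .
\]
Here $b_+=bD\alpha^{-2}$ and $t_+=bD\alpha^{-2}e^{\alpha s}$, where $s$ is defined by $e^{\alpha s}=D^{-1}\sum_je^{\alpha w_{ij}}$. This gives the exact identity
\begin{equation}\label{id}
\ell_i=\sum_{j=1}^Dh_{b,c_j}(w_{ij})-h_{bD,0}(s)-D\bar y_{i+}.
\end{equation}
Because $\sum_jw_{ij}=0$, we have $e^{\alpha s}=1+O(\alpha^2)$, that is, $s=O(\alpha)$. Lemma 1 then gives $h_{bD,0}(s)=\frac12\log\{bD/(2\pi)\}+O(\alpha^2)$. Applying Lemma 1 to each $h_{b,c_j}(w_{ij})$ as well, and using $\sum_jc_j=0$, we find
\[
\ell_i=\frac d2\log\left(\frac b{2\pi}\right)-\frac b2\sum_{j=1}^D(w_{ij}-c_j)^2-\frac12\log D-D\bar y_{i+}+\alpha\,\mathcal C_{1,i}+O(\alpha^2),
\]
with the stated uniformity. Adding these $n$ expansions gives (\ref{main}). \hfill$\square$
\vskip 0.2truein

\noindent{\bf Lemma 1}. \textit{As $\alpha\to0$, uniformly for bounded $b$, $1/b$, $c$ and $w$,}
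\[
h_{b,c}(w)=\frac12\log\left(\frac b{2\pi}\right)+\frac{\alpha c}{2}+P(w)+O(\alpha^2),
\]
\textit{where} $P(w)=-\frac b2(w-c)^2-\frac{\alpha b}{6}(w^3-c^3)$.
\vskip 0.2truein

\noindent{\bf Proof of Lemma 1}. Since $dt/dw=\alpha t$, we have, uniformly on bounded sets,
\[
h_{b,c}'(w)=\alpha(a-t)=b\left(c-\frac{e^{\alpha w}-1}{\alpha}\right)=P'(w)+O(\alpha^2).
\]
The mode, at which $t=a$, is $m=\alpha^{-1}\log(1+\alpha c)=c+O(\alpha)$, and so $P(m)=O(\alpha^2)$. Integrating from $m$ to $w$ therefore gives $h_{b,c}(w)=h_{b,c}(m)+P(w)+O(\alpha^2)$. Stirling's formula \cite[6.1.41]{abst} states that $\log\{a^ae^{-a}/\Gamma(a)\}=\frac12\log\{a/(2\pi)\}+O(1/a)$ as $a\to\infty$. Hence
\[
h_{b,c}(m)=\frac12\log\frac{b(1+\alpha c)}{2\pi}+O(\alpha^2)=\frac12\log\left(\frac b{2\pi}\right)+\frac{\alpha c}{2}+O(\alpha^2),
\]
which completes the proof. \hfill$\square$

\section{Discussion and Conclusions}

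The proof is short for three reasons. First, every term of (\ref{id}) stays bounded as $\alpha\to0$, so there are no divergences to cancel. Second, the log-ratios interact only through $s$, which lies within $O(\alpha)$ of the mode of $h_{bD,0}$. This crude bound takes the place of the third-order cumulant expansion. Third, Stirling's formula is needed only at the mode of one univariate density. The square $(w-c)^2$ and the difference $w^3-c^3$ then come from a single integration, which also shows why the two cubes must have opposite signs.
\medskip

Identity (\ref{id}) explains the form of the limit too. Each of the $D$ parts contributes a normal log-density with the same precision $b$, which is why the limit is isotropic. The total removes one normalising constant, with precision $bD$, which turns $D$ into $d$ and leaves the term $-\frac12\log D$ in $\mathcal C_0$. The separate regime $b_j=\gamma_j/\alpha^2$ with unequal $\gamma_j$, discussed in Section 4.2 of \cite{ptw}, has not been considered here.

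\end{document}
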